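\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{On comparison of the first-price winning bid and the second-order statistic for heterogeneous exponential, power and Pareto costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a reverse auction among any number of bidders with independent costs on a common support. The costs are exponential with arbitrary rates, power distributed with exponents at least one, or Pareto distributed with a common scale and indices at least two. The second-price auction pays the second-order statistic. We prove that the price in the unique regular equilibrium of the first-price auction is smaller in the increasing convex order, and strictly smaller in mean unless the bidders are identical. This proves, for every coalition structure of uniform bidders, a ranking observed numerically by Marshall, Meurer, Richard and Stromquist in 1994. In the same models, heterogeneity raises the first-price winning bid in the likelihood ratio order. The key step is that the normalized hazard rates of the bids are majorized by those of the costs. For small power exponents, the ranking of the two auctions can reverse.
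\end{abstract}

\section{Introduction}
Let $X_{1:n}\le\cdots\le X_{n:n}$ be the order statistics of independent random variables $X_1,\dots,X_n$. The second-order statistic $X_{2:n}$ is the lifetime of a fail-safe system. When the $X_i$ are the costs of competing suppliers, it is also the price paid in a second-price reverse auction. The effect of heterogeneity on this price has been studied at length. \citet{PP} showed that majorization of exponential rates orders it stochastically. \citet{Pal} compared it with its homogeneous counterpart in the hazard rate order, and \citet{Yu} extended that comparison to all order statistics. \citet{DK} gave majorization conditions for exponentiated location-scale samples, independent or with Archimedean dependence, and interpreted them as advice to an auctioneer.

An auctioneer who learns that heterogeneity raises $X_{2:n}$ will ask whether the other standard format does better. In a first-price reverse auction, the lowest bidder wins and is paid his own bid. For identically distributed costs the two formats have the same expected price \citep{Vic}, and the first price is less variable \citep{WHR}. For heterogeneous costs the bids solve a singular boundary value problem, which generally has no closed form.

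\citet{MR} showed that either format can be better, and found classes of two-bidder models in which they can be ranked. \citet{K12,K14} proved that the first-price auction is better, roughly, when the strong bidder's distribution is flatter and more dispersed than the weak bidder's. He also covered some settings with more bidders; see \citet{K16} for the difficulties that several bidders create.

These conditions leave out the basic model of heterogeneity, that of proportional hazard rates. In that model the strong bidder has the \emph{larger} density at the lowest cost. The model describes mergers and coalitions, since the minimum of $\alpha$ independent costs with survival function $\bar F$ has survival function $\bar F^{\alpha}$ \citep{WP}. \citet{MMRS} computed equilibria for coalitions of uniform bidders, which have power distributions, and found that the auctioneer prefers the first-price auction. \citet{L96} proved this for two power distributed bidders under a restriction on the exponents. \citet{Cheng} obtained the ranking for power distributions whose supports are tuned to make bidding linear. \citet{Can} compared the expected first price with that of a symmetric benchmark in special classes, power distributions among them. To our knowledge, the two formats have not been ranked for an arbitrary number of heterogeneous bidders in the coalition model, or in the exponential model.

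\subsection{The model, the results and plan of the paper}
For $\xi\in\mathbb R$, put $T(x)=\xi^{-1}\log(1+\xi x)$, with $T(x)=x$ if $\xi=0$. This function maps $[0,\omega)$ onto $[0,\infty)$, where $\omega=1/|\xi|$ for $\xi<0$ and $\omega=\infty$ otherwise. Let $n\ge2$, and let the costs be independent with survival functions
\begin{equation}\label{model}
\bar F_i(x)=e^{-\lambda_iT(x)},\quad 0\le x<\omega,\qquad
\lambda_1\ge\cdots\ge\lambda_n>0,\quad \sum_{i=1}^n\lambda_i=1 .
\end{equation}
Both auctions commute with a common change of location and scale. Up to such a change, \eqref{model} consists of the following three families.
\begin{itemize}
\item $\xi=0$: exponential costs with arbitrary rates.
\item $\xi<0$: power costs, $\bar F_i(x)=(1-x)^{\alpha_i}$ on $[0,1]$, with $\alpha_i=\lambda_i/|\xi|$.
\item $\xi>0$: Pareto costs, $\bar F_i(x)=x^{-\alpha_i}$ on $[1,\infty)$, with $\alpha_i=\lambda_i/\xi$.
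\end{itemize}
Every positive vector $\bm\alpha$ occurs, with $|\xi|=1/\sum_i\alpha_i$.

Let $P$ be the first-price winning bid in the regular equilibrium of Definition \ref{def:eq}. Let $P^0$ be the same price when every $\lambda_i$ is replaced by $1/n$, a change that preserves the law of $X_{1:n}$. Our main result is that
\[
P^0\le_{lr}P\le_{icx}X_{2:n}\qquad\text{whenever}\quad-\lambda_n\le\xi\le\lambda_n/2 .
\]
The condition is empty for exponential costs. It means $\alpha_i\ge1$ for power costs and $\alpha_i\ge2$ for Pareto costs. There is no restriction on the number of bidders or on how unequal they are.

Section 2 contains definitions and auxiliary facts. Subsection 3.1 proves the result above. Subsection 3.2 treats costs coupled by a frailty that the bidders observe, and Subsection 3.3 shows that the lower bound on $\xi$ cannot be dropped. Applications are in Section 4 and concluding remarks in Section 5.

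Increasing and decreasing are meant in the weak sense. A vector is called decreasing if its coordinates decrease with the index, and $x^+=\max(x,0)$.

\section{Preliminaries}
\subsection{Stochastic orders}
\begin{definition}
A random variable $Z$ is smaller than $W$ in the
\begin{itemize}
\item likelihood ratio order ($Z\le_{lr}W$) if the density ratio $f_W/f_Z$ increases on the union of the supports;
\item usual stochastic order ($Z\le_{st}W$) if $\bar F_Z\le\bar F_W$;
\item increasing convex order ($Z\le_{icx}W$) if $\E g(Z)\le\E g(W)$ for all increasing convex $g$.
\end{itemize}
\end{definition}
Each order implies the next, and the first also implies the hazard rate order. For integrable variables, $Z\le_{icx}W$ if and only if $\int_q^1F_Z^{-1}\le\int_q^1F_W^{-1}$ for all $q\in[0,1]$. See \citet[Chapters 1 and 4]{SS}.

\subsection{Majorization and related inequalities}
\begin{definition}
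For decreasing probability vectors, $\bm\pi$ is majorized by $\bm\lambda$, written $\bm\pi\preceq^m\bm\lambda$, if $\sum_{i\le k}\pi_i\le\sum_{i\le k}\lambda_i$ for all $k$.
\end{definition}
With $\bm\lambda$ as in \eqref{model}, write $\av{u}=\sum_i\lambda_iu_i$ and $\Cov(u,v)=\av{uv}-\av u\av v$.

\begin{lemma}\label{lem:cov}
Let $\bm\nu$ be decreasing.
\begin{itemize}
\item[(i)] If $\bm\pi\preceq^m\bm\lambda$, then $\sum_i\nu_i(\lambda_i-\pi_i)\ge0$.
\item[(ii)] If $\bm\chi$ is decreasing, then $\Cov(\nu,\chi)\ge0$.
\item[(iii)] If $(\chi_i^+)$ is decreasing and $\av\chi\ge0$, then $\Cov(\nu,\chi)\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
By linearity we may take $\nu_i=1_{\{i\le k\}}$ with $k<n$. Then (i) is the definition. In (ii) and (iii) we need the $\bm\lambda$-weighted mean of $\chi_i$ over $i>k$ to be at most $\av\chi$. This is clear if $\chi_j\ge\chi_i$ whenever $j\le k<i$, which covers (ii), and also (iii) when $\chi_{k+1}>0$. In the remaining case, $\chi_i\le0\le\av\chi$ for all $i>k$.
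\end{proof}

We also use Kamke's comparison theorem \citep[Chapter 3]{Smith}.
\begin{lemma}\label{lem:kamke}
Let $\bm g$ be a continuously differentiable vector field on an open convex subset of $\mathbb R^n$, with $\partial g_i/\partial w_j\ge0$ for $i\ne j$. If two solutions of $\dot{\bm w}=\bm g(\bm w)$ are ordered coordinatewise at some time, they remain so as long as both exist. The same holds for strict inequality in every coordinate.
\end{lemma}

\subsection{The first-price reverse auction}
Bidders are risk neutral. Each knows his own cost and the distributions of the others. There is no reserve price.
\begin{definition}\label{def:eq}
A \emph{regular equilibrium} consists of a number $b_0<\omega$ and increasing, continuously differentiable bijections $c_i:[b_0,\omega)\to[0,\omega)$ such that, for each $i$,
\begin{itemize}
\item[(a)] if every $j\ne i$ bids $c_j^{-1}(X_j)$, then the bid $b$ maximizes the expected profit of bidder $i$ with cost $c_i(b)$;
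\item[(b)] this maximal profit $U_i(b)$ tends to zero as $b\uparrow\omega$.
\end{itemize}
The price is $P=\min_ic_i^{-1}(X_i)$.
\end{definition}
For power costs, (b) is automatic, and this is the standard form of a Bayes--Nash equilibrium with a common support \citep{L99}. For unbounded costs, (b) excludes high-price equilibria of the kind found by \citet{BM}. These occur even with identical bidders: for $\xi=0$ and $\lambda_i=1/n$, one may add $Ce^{(n-1)x/n}$, $C>0$, to the usual bid $x+n/(n-1)$.

\section{Main results}
\subsection{Independent case}
Throughout this subsection, the costs satisfy \eqref{model} with
\begin{equation}\label{standing}
\xi\le\lambda_n/2 .
\end{equation}
We first write the equilibrium conditions as an autonomous system. For power distributions, such a reduction is due to \citet{FG}.

Take a regular equilibrium. Every cost type can secure a positive profit, so $b>c_i(b)$. Use the time $t=T(b)-T(b_0)\in[0,\infty)$, denote $d/dt$ by a dot, and put
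\[
w_i=T(b)-T(c_i(b)),\qquad \beta_i=\lambda_i\frac{d}{dt}T(c_i(b)),\qquad\beta=\sum_i\beta_i .
\]
Thus $\beta_i/(1+\xi b)$ is the hazard rate of the $i$th bid. Let $\varphi(w)=\xi/(1-e^{-\xi w})$, with $\varphi(w)=1/w$ if $\xi=0$. On $(0,\infty)$ this function decreases from $\infty$ to $\xi^+$, and $\varphi'=-\varphi(\varphi-\xi)$. Set
\[
p_i=\varphi(w_i)=\frac{1+\xi b}{b-c_i(b)} .
\]
The first-order condition for maximizing $(b-x)\prod_{j\ne i}\bar F_j(c_j(b))$ at $x=c_i(b)$ is $p_i=\beta-\beta_i$. Hence $\bm w$ solves, in $(0,\infty)^n$,
\begin{equation}\label{ode}
\dot w_i=1-\frac{\beta_i}{\lambda_i},\qquad \beta_i=\beta-p_i,\qquad\beta=\frac1{n-1}\sum_jp_j,\qquad w_1(0)=\cdots=w_n(0)=w_0,
\end{equation}
where $w_0=T(b_0)$ is unknown. The vector field satisfies the hypothesis of Lemma \ref{lem:kamke}. By \eqref{standing} it has a rest point $\bm w^*$, given by $\varphi(w_i^*)=p_i^*=1-\lambda_i$. With
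\[
d_i=\beta_i-\lambda_i,\qquad a_i=\frac{p_i(p_i-\xi)}{\lambda_i}>0,\qquad \bar w=\av w,\qquad Q=\frac12\Big[\sum_id_i^2-(1-\beta)^2\Big],
\]
differentiation gives
\begin{equation}\label{ident}
\begin{gathered}
\dot p_i=a_id_i,\qquad (n-1)\dot\beta=\sum_ia_id_i,\qquad\dot d_i=\dot\beta-a_id_i,\\
\dot{\bar w}=1-\beta,\qquad \dot Q=-\sum_ia_id_i^2 .
\end{gathered}
\end{equation}
The first-order condition also gives $U_i'(b)/U_i(b)=-c_i'(b)/(b-c_i(b))$, that is,
\begin{equation}\label{profit}
\frac d{dt}\log U_i=-(p_i-\xi)\beta_i/\lambda_i .
\end{equation}

\begin{lemma}\label{lem:order}
Along any solution of \eqref{ode}, all $\beta_i$ are positive. If $\lambda_j=\lambda_i$, then $w_j=w_i$. If $\lambda_j>\lambda_i$, then $w_j>w_i$ for $t>0$. In particular, $(w_i)$ and $(\beta_i)$ are decreasing and $(p_i)$ is increasing.
\end{lemma}
\begin{proof}
Initially $\beta_i=\beta/n>0$. At a first time when some $\beta_i$ vanishes, $p_i=\beta$ and $a_ld_l\ge-p_l(p_l-\xi)$ for all $l$. Therefore
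\[
\dot\beta_i\ge\beta(\beta-\xi)-\frac1{n-1}\sum_lp_l(p_l-\xi)=\frac1{n-1}\sum_lp_l\beta_l>0,
\]
which is impossible. The claim for equal rates follows from uniqueness of solutions. If $\lambda_j>\lambda_i$, then $w_j=w_i$ implies $\beta_j=\beta_i>0$ and so $\dot w_j>\dot w_i$. This gives the strict inequality.
\end{proof}

\begin{theorem}\label{th:exist}
Under \eqref{model} and \eqref{standing}, there is exactly one regular equilibrium. It satisfies $\bm w(t)\to\bm w^*$ as $t\to\infty$.
\end{theorem}
\begin{proof}
\emph{Existence.} Consider the set of $w_0>0$ for which, at some time, $w_i>w_i^*$ for all $i$, and the set for which, at some time, $w_i<w_i^*$ for all $i$. Both are open and nonempty, and they are disjoint by Lemma \ref{lem:kamke}. Choose $w_0$ in neither set. We show that its solution stays in a compact subset of $(0,\infty)^n$.

Put $V=\sum_{i\ge2}\lambda_iw_i$, so that $\dot V=p_1^*-p_1$. Lemma \ref{lem:order} gives
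\begin{equation}\label{pn}
p_n\le\beta\le p_1+p_2\le2p_2 .
\end{equation}
If $V<\lambda_2w_n^*$, then $w_i<w_i^*$ for all $i\ge2$. This forces $w_1\ge w_1^*$ and hence $\dot V\ge0$. So $V$, and with it $w_2$, is bounded away from zero. By \eqref{pn}, so is $w_n$.

Next, at each time some $p_i\ge p_i^*$, and hence $p_n\ge p_1^*$. It follows that $p_2\ge\lambda_n$, directly if $n=2$ and by \eqref{pn} if $n\ge3$. Since $\lambda_n>\xi^+$, both $w_2$ and $V$ are bounded above. While $w_1\ge w_1^*+1$, the derivative $\dot V$ exceeds a positive constant, so such time intervals have bounded length. As $\dot w_1\le1$, $w_1$ is bounded too.

The solution is therefore global. The last identity of \eqref{ident} gives $\int_0^\infty\sum_id_i^2\,dt<\infty$. Since the $\dot d_i$ are bounded, $\bm d\to\bm0$, and so $\bm w\to\bm w^*$.

Define $T(b)=w_0+t$ and $T(c_i(b))=w_0+t-w_i(t)$. Because $\beta_i>0$, the $c_i$ are bijections as in Definition \ref{def:eq}. For cost $x$, the derivative of bidder $i$'s profit with respect to $b\ge b_0$ has the sign of $x-c_i(b)$, and bids below $b_0$ are worse than $b_0$. This proves (a). Condition (b) follows from \eqref{profit}.

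\emph{Uniqueness.} Let $\tilde{\bm w}$ come from a regular equilibrium with $\tilde w_0\ne w_0$. By Lemma \ref{lem:kamke}, the two solutions stay ordered. Hence $\delta=\av{|\tilde w-w|}$ satisfies $(n-1)\dot\delta=\sum_i|\tilde p_i-p_i|$. Thus $\delta\ge\delta(0)$ and, since $\bm w$ stays in a compact set, $\delta$ grows at least linearly. This is impossible if $\tilde w_0<w_0$. So $\tilde w_0>w_0$, $\tilde\beta\le\beta$ is bounded, and $\tilde w_1$ grows at least linearly.

If $\xi>0$, then $\tilde p_1-\xi$ is integrable, and \eqref{profit} contradicts (b). If $\xi\le0$, then $\sum_{i\ge2}\tilde\beta_i=\tilde p_1\to0$, so $\tilde w_2$ also grows linearly. For $\xi=0$, \eqref{pn} gives $\tilde p_1\tilde\beta_1=O(t^{-2})$, again contradicting (b). For $\xi<0$, it shows that $\tilde\beta$ is integrable, so that $\tilde c_i(b)$ does not tend to $\omega$.
\end{proof}

From now on, $\bm w$ denotes this solution. If all rates are equal, then $\bm w\equiv\bm w^*$. The next lemma converts the condition at $t=\infty$ into a linear relation among the $d_i$ at each finite time.

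\begin{lemma}\label{lem:adj}
At each time $t$ there are $\ell_1,\dots,\ell_{n-1}>0$ and $\ell_n\ge0$ such that $\sum_i\ell_id_i=0$ and $(\lambda_i\ell_i/p_i)$ is decreasing.
\end{lemma}
\begin{proof}
Fix $\tau>t$ and solve the linear system
\[
\dot\kappa_i=a_i\kappa_i-\frac1{n-1}\sum_la_l\kappa_l,\qquad\kappa_i(\tau)=1,
\]
on $[t,\tau]$. Lemma \ref{lem:kamke}, in reversed time, gives $\kappa_i>0$. Put $K=\sum_i\kappa_i$ and $L_i=K-\kappa_i$. Then $\dot K<0$, $\dot L_i=-a_i\kappa_i$ and $\sum_iL_i=(n-1)K$. By \eqref{ident},
\begin{equation}\label{pairing}
\frac d{dt}\sum_iL_id_i=\sum_i(K-\kappa_i-L_i)a_id_i=0 .
\end{equation}

We claim that the vector $z_i=\lambda_iL_i/p_i$ is decreasing at all times in $[t,\tau]$. It is so at time $\tau$, and
\[
\frac d{dt}\log z_i=\frac{(p_i-\xi)(p_i-\beta_i)}{\lambda_i}+(p_i-\xi)-\frac{K(p_i-\xi)}{z_i}.
\]
Let $j<i$, $\Delta=p_i-p_j\ge0$ and $r=\beta-\beta_i-\beta_j\ge0$. Then $p_i-\beta_i=r+\Delta$ and $p_j-\beta_j=r-\Delta$. Whenever $z_i\ge z_j$, the inequality $K\le L_i+L_j$ gives
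\[
\frac{K(p_i-\xi)}{z_i}-\frac{K(p_j-\xi)}{z_j}\le\frac{K\Delta}{z_i}\le\Big(\frac{p_i}{\lambda_i}+\frac{p_j}{\lambda_j}\Big)\Delta .
\]
At such times, by \eqref{standing},
\[
\frac d{dt}\log\frac{z_i}{z_j}\ge r\Big(\frac{p_i-\xi}{\lambda_i}-\frac{p_j-\xi}{\lambda_j}\Big)+\Delta\Big(1-\frac\xi{\lambda_i}-\frac\xi{\lambda_j}\Big)\ge0 .
\]
So an inequality $z_i>z_j$ would persist until time $\tau$. This proves the claim.

Now let $\tau\to\infty$, and take a limit point $\bm\ell$ of $\bm L(t)/K(t)\in[0,1]^n$. Since $K(t)\ge n$, \eqref{pairing} gives
\[
\Big|\sum_iL_i(t)d_i(t)\Big|\Big/K(t)\le\Big|\sum_id_i(\tau)\Big|\to0 .
\]
The monotonicity passes to the limit. Finally, $\sum_i\ell_i=n-1$, so at most one coordinate vanishes, and by monotonicity it can only be the last.
\end{proof}

Let $\pi_i=\beta_i/\beta$. This is the probability that bidder $i$ wins, given the price. In the second-price auction he wins with probability $\lambda_i$. The following theorem is the key step of the paper.

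\begin{theorem}\label{th:major}
Assume \eqref{model} and \eqref{standing}, with rates that are not all equal. Then $\beta(t)$ increases strictly to $1$. At every time, the vectors
\[
\big((1-\beta_i/\lambda_i)^+\big),\qquad\big((1-\pi_i/\lambda_i)^+\big),\qquad\big((p_i-p_i^*)^+\big)
\]
are decreasing, and $\bm\pi\preceq^m\bm\lambda$.
\end{theorem}
\begin{proof}
Put $\gamma_i=\beta_i/\lambda_i$. We first show that, at any time $t>0$,
\begin{equation}\label{implic}
\big((1-\gamma_i)^+\big)\text{ is decreasing}\quad\Longrightarrow\quad\dot\beta>0 .
\end{equation}
The solution does not start at the rest point, so $\bm d\ne\bm0$. If no $d_i$ is negative, \eqref{ident} gives $\dot\beta>0$. Otherwise there is $k\ge1$ with $d_i<0$ for $i\le k$ and $d_i\ge0$ for $i>k$. Take $\bm\ell$ from Lemma \ref{lem:adj}. Since $\ell_1d_1<0$, some $l>k$ has $d_l>0$. In particular, $k<n$ and $\ell_k>0$. The vector
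\[
\frac{\ell_i}{a_i}=\frac{\lambda_i\ell_i/p_i}{p_i-\xi}
\]
is decreasing. Its $l$th coordinate is strictly below its $k$th, because $d_l\ne d_k$ forces $\lambda_l<\lambda_k$ and $p_l>p_k$. Hence $0=\sum_i\ell_id_i<(\ell_k/a_k)\sum_ia_id_i$, which proves \eqref{implic}.

Next we show that $\gamma_i>\min(\gamma_j,1)$ at all times whenever $\lambda_j>\lambda_i$. This holds at $t=0$, where $\gamma_i=\beta/(n\lambda_i)$. Suppose that $t_1>0$ is the first time at which it fails for some pair. By continuity, \eqref{implic} applies at $t_1$, so $\dot\beta>0$ there. Moreover, $\gamma_i\le1$ at $t_1$, and so
\[
\dot\gamma_i=\frac{\dot\beta+p_i(p_i-\xi)(1-\gamma_i)}{\lambda_i}>0 .
\]
Either $\gamma_j>1=\gamma_i$ or $\gamma_j=\gamma_i$. In the second case, the same formula gives $\dot\gamma_i>\dot\gamma_j>0$. In both cases $\gamma_i<\min(\gamma_j,1)$ just before $t_1$, a contradiction.

Thus the first vector is always decreasing, and $\beta$ increases strictly to its limit $1$. Since $\beta<1$, the identities
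\[
1-\pi_i/\lambda_i=\frac{(1-\gamma_i)-(1-\beta)}{\beta},\qquad p_i-p_i^*=\lambda_i(1-\gamma_i)-(1-\beta)
\]
show that the other two vectors are decreasing. Finally, the numbers $\lambda_i-\pi_i$ sum to zero, and the positive ones come first. Hence $\bm\pi\preceq^m\bm\lambda$.
\end{proof}

The cumulative hazard of $P$ at $b$ is $H=\sum_i\lambda_iT(c_i(b))=T(b)-\bar w$, and $\dot H=\beta$. Regarding $\bar w$ as a function of $H\in[0,\infty)$, we obtain
\begin{equation}\label{repP}
T(P)\overset{d}{=}E_1+\bar w(E_1),
\end{equation}
where $E_1$ is standard exponential. By \eqref{ident} and Theorem \ref{th:major}, $\bar w$ increases to $\av{w^*}$, strictly if the rates are not all equal. The first consequence is that heterogeneity raises the first price.

\begin{theorem}\label{th:lr}
Under \eqref{model} and \eqref{standing}, $P^0\le_{lr}P$. The two laws differ unless all rates are equal.
\end{theorem}
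\begin{proof}
Let $\varphi(v)=1-1/n$. The density of $T(P^0)$ is $e^{v-y}$ on $y\ge v$, and that of $T(P)$ is $\beta e^{\bar w-y}$ on $y\ge w_0$, where $\beta$ and $\bar w$ are evaluated at $t=y-w_0$. If the rates are not all equal, then $\varphi(w_0)=(1-1/n)\beta(0)<\varphi(v)$, so $w_0>v$. The density ratio is zero on $[v,w_0)$ and equals the increasing function $\beta e^{\bar w-v}$ afterwards.
\end{proof}

For power costs, the comparison with $X_{2:n}$ needs one more inequality.

\begin{lemma}\label{lem:gm}
At every time, $\displaystyle\sum_i\lambda_i\log\frac{p_i-\xi}{p_i^*-\xi}\ge0$.
\end{lemma}
\begin{proof}
The sum tends to zero and has derivative $Z=\sum_ip_id_i$. So it suffices to show that $Z\le0$. By Theorem \ref{th:major}, at each time there is an index $k$ with $d_i\le0$ for $i<k$ and $d_i\ge0$ for $i>k$. From \eqref{ident},
\[
\dot Z=\sum_ia_id_i^2+\sum_i\beta_ia_id_i=2\sum_ia_id_i^2+\sum_i(p_i-\xi)p_id_i\ge(p_k-\xi)Z .
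\]
Thus $Z$ increases once it is positive. As $Z\to0$, it is never positive.
\end{proof}

We can now rank the two auctions.

\begin{theorem}\label{th:main}
Let the costs satisfy \eqref{model} with $-\lambda_n\le\xi\le\lambda_n/2$. Then
\[
P\le_{icx}X_{2:n}.
\]
Moreover, $\E P=\E X_{2:n}$ if and only if all rates are equal. If $\xi\ge0$, then also $P\le_{st}\E[X_{2:n}\mid X_{1:n}]$.
\end{theorem}
\begin{proof}
The variables $T(X_i)$ are exponential with rates $\lambda_i$. By lack of memory,
\begin{equation}\label{repX}
T(X_{1:n})=E_1,\qquad T(X_{2:n})=E_1+E_2/p_J^*,
\end{equation}
where $E_1,E_2$ are standard exponential, $\Pr(J=i)=\lambda_i$, and the three are independent. Note that $\E e^{\xi E_2/p_i^*}=p_i^*/(p_i^*-\xi)=e^{\xi w_i^*}$. If all rates are equal, \eqref{repP} and \eqref{repX} show that $P$ has the law of $\E[X_{2:n}\mid X_{1:n}]$, and the claims follow. Suppose now that the rates are not all equal.

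\emph{The case $\xi\ge0$.} If $\xi=0$, then $\E[X_{2:n}\mid E_1]=E_1+\av{w^*}>E_1+\bar w(E_1)$. If $\xi>0$, then
\[
1+\xi\,\E[X_{2:n}\mid E_1]=e^{\xi E_1}\av{e^{\xi w^*}}\ge e^{\xi(E_1+\av{w^*})}>e^{\xi(E_1+\bar w(E_1))}.
\]
In both cases \eqref{repP} gives the usual stochastic order and the strict inequality of means. The conditional Jensen inequality then gives $P\le_{icx}X_{2:n}$.

\emph{The case $\xi<0$.} Put $\eta=-\xi\in(0,\lambda_n]$ and $\rho=1+\eta$, and define
\[
\theta_i=e^{-\eta w_i},\qquad\nu_i=1-\theta_i=\frac{\eta}{p_i+\eta},\qquad A=\av\theta,\qquad G=e^{-\eta\bar w},\qquad e_i=\lambda_i-\pi_i .
\]
A star denotes the value at $\bm w^*$. The vector $\bm\nu$ is positive and decreasing. The numbers $A$ and $G$ are the weighted arithmetic and geometric means of $\bm\theta$.

\emph{Step 1.} We show that
\begin{equation}\label{step1}
A-A^*\ge\eta\sum_i\nu_ie_i\ge0 .
\end{equation}
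The second inequality is Lemma \ref{lem:cov}(i). For the first, put
\[
u_i=\log\frac{p_i+\eta}{p_i^*+\eta},\qquad v_i=\log\frac{1-\pi_i+\eta}{1-\lambda_i+\eta}.
\]
Then $\theta_i-\theta_i^*=\nu_i(e^{u_i}-1)\ge\nu_iu_i$, and $\av u\ge0$ by Lemma \ref{lem:gm}. Since $p_i=\beta(1-\pi_i)$ and $\beta<1$, the vector
\[
u_i-v_i=\log\frac{\beta(1-\pi_i)+\eta}{1-\pi_i+\eta}
\]
is decreasing. So Lemma \ref{lem:cov}(ii) gives
\begin{equation}\label{chain}
A-A^*\ge\av{\nu u}\ge\Cov(\nu,u)\ge\Cov(\nu,v).
\end{equation}
Write $v_i=k_ie_i/\lambda_i$, where
\[
k_i=\int_0^1\frac{\lambda_i\,ds}{1+\eta-s\lambda_i-(1-s)\pi_i}.
\]
The vector $(k_i)$ is decreasing. Majorization gives $\pi_n\ge\lambda_n\ge\eta$, and hence $k_n\ge\lambda_n\ge\eta$. Put $\chi_i=(k_i-\eta)e_i/\lambda_i$. Then $(\chi_i^+)$ is decreasing by Theorem \ref{th:major}, and $\av\chi=\sum_ik_ie_i\ge0$ by Lemma \ref{lem:cov}(i). Part (iii) of that lemma yields
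\[
\Cov(\nu,v)=\eta\sum_i\nu_ie_i+\Cov(\nu,\chi)\ge\eta\sum_i\nu_ie_i .
\]
Together with \eqref{chain}, this proves \eqref{step1}.

\emph{Step 2.} Regard all quantities as functions of $H$, and denote $d/dH$ by a prime. Then $\bar w'=1/\beta-1>0$ and $w_i'=\bar w'+e_i/\lambda_i$. The gap $D=A-G\ge0$ has $D(0)=0$ and $D(\infty)>0$. By \eqref{step1},
\begin{equation}\label{Dprime}
D'=\eta\sum_i\nu_ie_i-\eta\bar w'D\le A-A^*\le\rho(A-A^*).
\end{equation}
The last inequality is strict on some interval, because $D'>0$ somewhere. Thus $(e^{-\rho H}D)'\le\rho e^{-\rho H}(G-A^*)$, and integration gives
\begin{equation}\label{step2}
\int_h^\infty e^{-\rho H}G(H)\,dH\ge\frac{e^{-\rho h}}\rho\big(A^*-D(h)\big),\qquad h\ge0,
\end{equation}
with strict inequality at $h=0$.

Put $R_1=1-\eta P$ and $R_2=1-\eta X_{2:n}$, both nonnegative. By \eqref{repP}, $R_1$ has the law of $e^{-\eta E_1}G(E_1)$, which is a decreasing function of $E_1$. So the left side of \eqref{step2} equals $\int_0^{e^{-h}}F_{R_1}^{-1}$. By \eqref{repX}, $\E R_2=A^*/\rho$. Taking $h=0$ proves $\E P<\E X_{2:n}$.

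\emph{Step 3.} Fix $h\ge0$ and evaluate all quantities at $H=h$. Put $h_i=h-(\eta/\rho)(w_i-\bar w)$. These numbers are nonnegative, since $w_i-\bar w=h-T(c_i)\le h$. By Jensen's inequality, the event $B=\{E_1>h_J\}$ has probability $\sum_i\lambda_ie^{-h_i}\ge e^{-h}$. Therefore
\begin{equation}\label{step3}
\int_0^{e^{-h}}F_{R_2}^{-1}\le\E[R_2;B]=\frac1\rho\sum_i\lambda_i\theta_i^*e^{-\rho h_i}=\frac{e^{-\rho h}}\rho\,\av{\theta^*G/\theta}.
\end{equation}
The vector $\theta_i-\theta_i^*=\nu_i\nu_i^*(p_i-p_i^*)/\eta$ has decreasing positive part by Theorem \ref{th:major}, and nonnegative mean by \eqref{step1}. The vector $G/\theta_i-1=e^{\eta(w_i-\bar w)}-1$ is decreasing and has nonnegative mean. By Lemma \ref{lem:cov}(iii),
\[
0\le\av{(\theta-\theta^*)(G/\theta-1)}=A^*-D-\av{\theta^*G/\theta}.
\]
With \eqref{step2} and \eqref{step3}, this gives $\int_0^qF_{R_2}^{-1}\le\int_0^qF_{R_1}^{-1}$ for all $q\in(0,1]$. Equivalently, $P\le_{icx}X_{2:n}$.
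\end{proof}

Theorems \ref{th:lr} and \ref{th:main} give explicit bounds on a price that has no explicit distribution.

\begin{corollary}\label{cor:exp}
Let the costs be independent exponentials with rates $r_1,\dots,r_n$, and put $\Lambda=\sum_ir_i$. Then
\[
X_{1:n}+\frac{n}{(n-1)\Lambda}\le_{lr}P\le_{st}X_{1:n}+\sum_{i=1}^n\frac{r_i}{\Lambda(\Lambda-r_i)}\le_{icx}X_{2:n}.
\]
\end{corollary}

\begin{corollary}\label{cor:coal}
Divide $m$ suppliers with independent uniform costs on $[0,1]$ into $n\ge2$ coalitions of sizes $\alpha_1,\dots,\alpha_n$. Let each coalition act as one bidder, whose cost is the lowest among its members. Then $P\le_{icx}X_{2:n}$ and
\[
\frac{n}{m+1-m/n}-\frac{n-1}{m+1}\le\E P\le\sum_{i=1}^n\frac1{m+1-\alpha_i}-\frac{n-1}{m+1}.
\]
Both inequalities are strict unless the coalitions have equal sizes.
\end{corollary}
\begin{proof}
After rescaling, $\xi=-1/m$ and $\lambda_i=\alpha_i/m\ge|\xi|$. The right side is $\E X_{2:n}$, obtained by integrating $\bar F_{X_{2:n}}(x)=\sum_i(1-x)^{m-\alpha_i}-(n-1)(1-x)^m$. The left side is the same expression for equal exponents $m/n$, which is $\E P^0$ by Theorem \ref{th:main}.
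\end{proof}

\begin{example}
For coalitions of sizes $3,2,1$, we get $132/420<\E P<139/420=\E X_{2:3}$. For exponential costs with rates $1/2,1/3,1/6$, every quantile of $P$ exceeds the corresponding standard exponential quantile by an amount between $1.5$ and $1.7$.
\end{example}

\subsection{Interdependent case}
Suppliers often share a cost factor, such as the difficulty of the job, which they know and the auctioneer does not. Let $W>0$ have Laplace transform $\psi$. Let $X_i=\mu+Y_i/W$, where the $Y_i$ are exponential with rates $r_i$ and $W,Y_1,\dots,Y_n$ are independent. Then
\begin{equation}\label{arch}
\Pr(X_1>x_1,\dots,X_n>x_n)=\psi\Big(\sum_ir_i(x_i-\mu)\Big),\qquad x_i\ge\mu .
\end{equation}
This is a location-scale model with baseline survival function $\psi$, and its survival copula is Archimedean with generator $\psi$. Here $P^0$ denotes the first price when each $r_i$ is replaced by the average rate.

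\begin{theorem}\label{th:arch}
Assume \eqref{arch} with $\E(1/W)<\infty$. Suppose that the bidders observe $W$ and play the regular equilibrium given $W$. Then $P^0\le_{st}P\le_{icx}X_{2:n}$, and both inequalities of means are strict unless the rates are equal.
\end{theorem}
\begin{proof}
Given $W$, the costs are independent exponentials with a common location, so Theorems \ref{th:lr} and \ref{th:main} apply. Both orders are preserved by integration over $W$. All the means are finite because $\E(1/W)<\infty$.
\end{proof}

\begin{example}
If $W$ is gamma distributed with shape $k>1$ and unit scale, then $\psi(x)=(1+x)^{-k}$. Theorem \ref{th:arch} then covers Lomax costs with arbitrary scale parameters, coupled by the Clayton copula with this generator.
\end{example}

\subsection{A reversal of the ranking}
We return to independent costs. Power costs with any positive exponents have increasing hazard rates and are ordered in the hazard rate order. The following counterexample shows that these properties do not determine the ranking, and that the condition $\xi\ge-\lambda_n$ cannot be removed from Theorem \ref{th:main}.

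\begin{counterexample}\label{cex}
Fix $\xi=-\eta<0$. Let $n$ be even, with half of the rates equal to $4/(3n)$ and half equal to $2/(3n)$. Then $\E P>\E X_{2:n}$ for all sufficiently large $n$.
\end{counterexample}
\begin{proof}
We keep the notation of the proof of Theorem \ref{th:main}. The positive constants $c,C$ depend only on $\eta$ and may change from line to line.

Theorem \ref{th:major} and Lemma \ref{lem:gm} apply. They give $p_1\ge p_1^*$, since otherwise every term of the sum in that lemma would be nonpositive and the first negative. Hence all $p_i$ and $p_i^*$ lie in $[1/3,1]$. So $a_i\ge cn$, and $w_i^*-w_i=s_i(p_i-p_i^*)$ with $c\le s_i\le C$. From
\[
0\le\av{w^*}-\bar w=-\sum_i\lambda_is_i(1-\beta+d_i)
\]
we obtain $0\le1-\beta\le Cn^{-1/2}\|\bm d\|$, in the Euclidean norm. For large $n$ it follows that $\|\bm d\|^2/4\le Q\le\|\bm d\|^2/2$, and \eqref{ident} gives $\dot Q\le-cnQ$. Since $\|\bm d(0)\|^2\le C/n$, we have $1-\beta\le Cn^{-1}e^{-cnt}$. As $H\le t$,
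\[
\av{w^*}-\bar w=\int_t^\infty(1-\beta)\le Cn^{-2}e^{-cnH}.
\]
Therefore $\E R_1=\int_0^\infty e^{-\rho H}G\,dH\le G^*/\rho+Cn^{-3}$.

On the other hand, $\E R_2=A^*/\rho$. The vector $\bm\theta^*$ takes two values, with weights $2/3$ and $1/3$, and they differ by at least $c/n$. Hence $A^*-G^*\ge cn^{-2}$, and $\E R_1<\E R_2$ for large $n$.
\end{proof}

\section{Applications}
\begin{itemize}
\item \emph{Procurement.} Under the assumptions of Theorem \ref{th:main}, every risk-neutral or risk-averse buyer weakly prefers the first-price auction. He need not know the rates or the number of bidders. By Theorem \ref{th:lr}, this format reduces the expected cost of heterogeneity but does not remove it.
\item \emph{Sales to coalitions.} Replacing each cost $x$ by the value $1-x$ turns the power model into an ordinary auction with value distributions $v^{\alpha_i}$ on $[0,1]$. For any number of bidders and any $\alpha_i\ge1$, first-price revenue dominates second-price revenue in the sense of second-order stochastic dominance. This includes all the coalition structures considered by \citet{MMRS}.
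\item \emph{Merger screening.} A merger of suppliers with independent exponential costs adds their rates. Corollary \ref{cor:exp} bounds every quantile of the price before and after the merger, with no need to compute an equilibrium.
\end{itemize}

\section{Conclusion}
We compared the second-order statistic with the regular equilibrium price of the first-price reverse auction, for any number of heterogeneous bidders with proportional hazard rates. For exponential costs, power costs with exponents at least one, and Pareto costs with indices at least two, the first price lies above its homogeneous counterpart in the likelihood ratio order and below the second-order statistic in the increasing convex order. The proof rests on the fact that equilibrium bidding makes the hazard rates less unequal in the sense of majorization.

Counterexample \ref{cex} shows that some restriction on the power exponents is needed, but we have not found the best one. Pareto indices below two, reserve prices and unequal location parameters are not covered by our results.

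\begin{thebibliography}{99}
\bibitem[Baye and Morgan(1999)]{BM} Baye, M. R. and Morgan, J. (1999). A folk theorem for one-shot Bertrand games. \emph{Economics Letters} 65, 59--65.
\bibitem[Cantillon(2008)]{Can} Cantillon, E. (2008). The effect of bidders' asymmetries on expected revenue in auctions. \emph{Games and Economic Behavior} 62, 1--25.
\bibitem[Cheng(2006)]{Cheng} Cheng, H. (2006). Ranking sealed high-bid and open asymmetric auctions. \emph{Journal of Mathematical Economics} 42, 471--498.
\bibitem[Das and Kayal(2021)]{DK} Das, S. and Kayal, S. (2021). On comparison of the second-order statistics from independent and interdependent exponentiated location-scale distributed random variables. arXiv:2104.08525.
\bibitem[Fibich and Gavish(2012)]{FG} Fibich, G. and Gavish, N. (2012). Asymmetric first-price auctions: a dynamical-systems approach. \emph{Mathematics of Operations Research} 37, 219--243.
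\bibitem[Kirkegaard(2012)]{K12} Kirkegaard, R. (2012). A mechanism design approach to ranking asymmetric auctions. \emph{Econometrica} 80, 2349--2364.
\bibitem[Kirkegaard(2014)]{K14} Kirkegaard, R. (2014). Ranking asymmetric auctions: filling the gap between a distributional shift and stretch. \emph{Games and Economic Behavior} 85, 60--69.
\bibitem[Kirkegaard(2016)]{K16} Kirkegaard, R. (2016). Ranking asymmetric auctions with several bidders. Working paper, University of Guelph.
\bibitem[Lebrun(1996)]{L96} Lebrun, B. (1996). Revenue comparison between the first and second price auctions in a class of asymmetric examples. Working paper, Universit\'e Laval.
\bibitem[Lebrun(1999)]{L99} Lebrun, B. (1999). First price auctions in the asymmetric $N$ bidder case. \emph{International Economic Review} 40, 125--142.
\bibitem[Marshall et~al.(1994)]{MMRS} Marshall, R. C., Meurer, M. J., Richard, J.-F. and Stromquist, W. (1994). Numerical analysis of asymmetric first price auctions. \emph{Games and Economic Behavior} 7, 193--220.
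\bibitem[Maskin and Riley(2000)]{MR} Maskin, E. and Riley, J. (2000). Asymmetric auctions. \emph{Review of Economic Studies} 67, 413--438.
\bibitem[P\u{a}lt\u{a}nea(2008)]{Pal} P\u{a}lt\u{a}nea, E. (2008). On the comparison in hazard rate ordering of fail-safe systems. \emph{Journal of Statistical Planning and Inference} 138, 1993--1997.
\bibitem[Pledger and Proschan(1971)]{PP} Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}, 89--113. Academic Press.
\bibitem[Shaked and Shanthikumar(2007)]{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
\bibitem[Smith(1995)]{Smith} Smith, H. L. (1995). \emph{Monotone Dynamical Systems}. American Mathematical Society.
\bibitem[Vickrey(1961)]{Vic} Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance} 16, 8--37.
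\bibitem[Waehrer et~al.(1998)]{WHR} Waehrer, K., Harstad, R. M. and Rothkopf, M. H. (1998). Auction form preferences of risk-averse bid takers. \emph{RAND Journal of Economics} 29, 179--192.
\bibitem[Waehrer and Perry(2003)]{WP} Waehrer, K. and Perry, M. K. (2003). The effects of mergers in open-auction markets. \emph{RAND Journal of Economics} 34, 287--304.
\bibitem[Yu(2016)]{Yu} Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.
\end{thebibliography}
\end{document}
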